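# THE PRICE OF A UNIQUE ROOT IN CONDITIONALLY UNBIASED BOUNDED INFLUENCE ESTIMATION, WITH LOWER BOUNDS FOR LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bounded influence estimator of Künsch, Stefanski and Carroll (1989) is defined by equations which can have many solutions and which come with no objective function. We ask whether another conditionally unbiased score can avoid these defects and keep the same bound b on the self-standardized sensitivity. Consider a generalized linear model with p ≥ 3 parameters and unrestricted covariates. We show that a continuous, regular, conditionally unbiased score with at most one root in every sample of full rank is equivalent to the gradient of a convex loss.

For logistic regression with a spherical design and no intercept, we then find the exact minimax sensitivity of such scores over parameters of a given length t. For normal covariates and p ≥ 4 it grows like $t^{3/2}$, against $t^{1/2}$ without the uniqueness requirement. Nonconvex losses do not repair this in general. For every p ≥ 3 we construct logistic designs and compact parameter sets on which the estimator of Künsch et al. has sensitivity at most $(6p)^{1/2}$, while every continuously differentiable, conditionally Fisher consistent loss has arbitrarily large sensitivity somewhere on the set.

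*Key Words and Phrases:* Bounded Influence, Conditional Fisher Consistency, Convex Loss, Generalized Linear Models, Logistic Regression, Multiple Roots.

## 1. INTRODUCTION

In a generalized linear model the response y depends on a p-vector x through the linear predictor $\beta=x^T\theta$, according to

$$P_\beta(dy)=\exp\{y\,h(\beta)-G(h(\beta))\}\,\mu(dy).$$

An M-estimator of θ solves

$$\sum_{i=1}^N\psi(y_i,x_i,\theta)=0. \tag{1.1}$$

Künsch, Stefanski and Carroll (1989), henceforth KSC, argued that ψ should be conditionally unbiased:

$$\int\psi(y,x,\theta)\,P_{x^T\theta}(dy)=0\quad\text{for all }x,\theta. \tag{1.2}$$

Like Krasker and Welsch (1982), they measured robustness at a design distribution F by the self-standardized sensitivity

$$s(\psi,\theta)^2=\sup_{y,x}\psi^TW^{-1}\psi=\sup_{y,x}\ \sup_{v\neq0}\frac{(v^T\psi)^2}{v^TWv},\qquad W=E_\theta[\psi\psi^T]. \tag{1.3}$$

We put $s=\infty$ unless W is finite and nonsingular. The score $\psi_{cond}$ of KSC achieves $s\le b$ by measuring leverage with a matrix B(θ).

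KSC showed that estimating B has no first order effect at the model. Globally, the dependence of B on θ matters a great deal. With B frozen the estimator minimizes a convex function, but with B free the equations can have $3^p$ solutions (Example 5.2). One would like to improve $\psi_{cond}$ to a score with the same sensitivity whose root is always unique. Failing that, one would like a score derived from a loss function, so that roots can be ranked. We show that in general neither is possible.

In Section 2 we prove that for p ≥ 3, under the conditions listed below, convexity is necessary for uniqueness in all samples. Section 3 turns this into a lower bound on the sensitivity in logistic regression, which is exact for spherical designs. Section 4 gives logistic designs where the gap is unbounded for fixed b and p, and where nonconvex losses do no better. Section 5 contains two examples.

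Many robust estimators for logistic regression proposed after KSC use weights that depend on θ only through $x^T\theta$; see Carroll and Pederson (1993), Bianco and Yohai (1996), Cantoni and Ronchetti (2001), Croux and Haesbroeck (2003) and Ghosh and Basu (2016). The bound of Section 4 applies to all continuous scores of that form, however they are tuned.

Small, Wang and Yang (2000) survey the problem of multiple roots. Dimitriadis, Fissler and Ziegel (2022) characterize consistent losses, assuming that the loss depends on θ through the fitted value. The same authors (2020) found an efficiency gap between losses and estimating equations for vector-valued functionals. Feng, Kao, Xu and Samworth (2024) determine the efficiency cost of convexity in linear regression. Long and Servedio (2010) show that label noise can defeat convex classification losses. To our knowledge, neither the necessity of convexity proved here nor its cost in terms of (1.3) has been established before.

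We now fix the setting. The measure μ is nondegenerate, and y ranges over its support. The function h is continuously differentiable with $h'>0$, and it maps ℝ into the interior of the natural parameter space. The parameter ranges over an open set Θ. The covariate ranges over

$$\mathcal X=\mathbb R^p\setminus\{0\}\quad\text{(no intercept)}\qquad\text{or}\qquad\mathcal X=\{1\}\times\mathbb R^{p-1}\quad\text{(intercept)}.$$

A *score* is a continuous $\mathbb R^p$-valued function ψ which satisfies (1.2) and grows at most polynomially in y, locally uniformly in (x,θ). It may be chosen with full knowledge of F. Put

$$\Psi(\beta,x,\theta)=\int\psi(y,x,\theta)P_\beta(dy),\qquad m(x,\theta)=\frac{\partial\Psi}{\partial\beta}(x^T\theta,x,\theta).$$

By dominated convergence, Ψ and $\partial\Psi/\partial\beta$ are jointly continuous. At a finitely supported design the influence function is $D^{-1}\psi$, where $D=E[m(x,\theta)x^T]$.

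We call ψ *regular* if $m(x_1,\theta),\dots,m(x_p,\theta)$ are linearly independent whenever $x_1,\dots,x_p$ are. This only asks that D be nonsingular at every design of full rank with p points. We call ψ *single-rooted* if (1.1) has at most one solution in Θ for every sample whose $x_i$ span $\mathbb R^p$. Existence of a solution is not required.

An *index score* is a score of the form

$$\psi(y,x,\theta)=M(\theta)\,r(y,x,x^T\theta)\,x, \tag{1.4}$$

with r scalar and M(θ) a continuous nonsingular matrix. It is *monotone* if r is nonincreasing in its last argument. The factor M affects neither the roots nor the sensitivity. For convex Θ, the roots of a monotone score are therefore the minimizers of a convex loss.

## 2. SCORES WITH A UNIQUE ROOT

If r in (1.4) is strictly decreasing in its last argument, then ψ is single-rooted. Indeed, two roots θ and θ+v give

$$\sum_i x_i^Tv\,\{r(y_i,x_i,x_i^T\theta)-r(y_i,x_i,x_i^T\theta+x_i^Tv)\}=0,$$

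and each term is positive unless $x_i^Tv=0$. This section proves a converse.

**THEOREM 2.1:** *Let p ≥ 3. Assume that $\Theta=\mathbb R^p$, or that y is binary and Θ is any open set. Then every regular single-rooted score is a monotone index score.*

The first lemma lets us pass from weighted samples to ordinary ones. It is a variant of the averaging theorem of Seymour and Zaslavsky (1984).

**LEMMA 2.1:** *Let A be a union of path connected subsets $A_y$ of a finite dimensional space V. Suppose that differences of points from a common $A_y$ span V, and that nonnegative combinations of points of A fill V. Then every point of V is a finite sum of points of A, with repetitions allowed.*

**PROOF:** Choose paths $\gamma_1,\dots,\gamma_d$, each within one $A_y$, whose chords $\gamma_i(1)-\gamma_i(0)$ form a basis of V. Use this basis as coordinates, and put $a=\frac12\sum_i\{\gamma_i(0)+\gamma_i(1)\}$. For $\tau\in[0,n]^d$ let

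$$\Gamma(\tau)=\sum_{i=1}^d\sum_{k=0}^{n-1}\gamma_i\big(\min\{1,\max(0,\tau_i-k)\}\big).$$

This is a finite sum of points of A. For each i at most one argument lies strictly between 0 and 1. Hence

$$\Gamma(\tau)=na+\tau-\tfrac n2\mathbf 1+e(\tau),$$

where e is continuous and $|e|_\infty\le L$, with L independent of n.

If $|\zeta|_\infty\le n/2-L$, Brouwer's theorem gives a fixed point of $\tau\mapsto\frac n2\mathbf 1+\zeta-e(\tau)$. Thus $na+\zeta$ is a finite sum of points of A.

Now write $-a=\sum q_ja_j$ with $q_j\ge0$ and $a_j\in A$. Any $\omega\in V$ equals $\sum\lfloor nq_j\rfloor a_j+na+\zeta_n$ with $\zeta_n$ bounded. Take n large. □

Let $\bar\theta$ denote θ with the intercept, if any, deleted. Call a pair (θ,θ′) *generic* if $\bar\theta$ and $\bar\theta'$ are linearly independent. Since p ≥ 3, generic pairs are dense.

For $\bar v\ne0$ put $H_v=\{x\in\mathcal X:x^Tv=0\}$. This set spans $v^\perp$. Each of its points can be approached within $\mathcal X$ from both sides of $v^\perp$. Each is also a limit of points of $H_{v_n}$ whenever $v_n\to v$.

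**LEMMA 2.2:** *If ψ is single-rooted and (θ,θ′) is generic, there are vectors u and u′ such that*

$$u^T\psi(y,x,\theta)\ \ge\ u'^T\psi(y,x,\theta')\quad\text{for all }y,x, \tag{2.1}$$

*with strict inequality somewhere.*

**PROOF:** Let $\Phi(y,x)=(\psi(y,x,\theta),\psi(y,x,\theta'))$. Let V be the span of its values, and let $A_y=\Phi(y,\mathcal X)$.

A linear functional on V which vanishes on differences within each $A_y$ sends Φ(y,x) to a function f(y). By (1.2), f has mean zero under $P_{x^T\theta}$ for every $x\in H_{\theta'-\theta}$. Since the pair is generic, these values of $x^T\theta$ cover an interval. Completeness of the exponential family and continuity give f ≡ 0. So the differences span V.

Suppose that the convex cone generated by the values of Φ is all of V. Take p observations with independent $x_j$. By Lemma 2.1, $-\sum_j\Phi(y_j,x_j)$ is a finite sum of values of Φ. This gives a sample of full rank with both θ and θ′ as roots, which is impossible. The cone therefore lies in a half-space of V, and this is (2.1). □

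We also use the following form of the fundamental theorem of projective geometry (Shiffman, 1995, Theorem 3). *Let n ≥ 2 and let U be a connected open subset of $\mathbb{RP}^n$. A continuous injective map $U\to\mathbb{RP}^n$ which sends collinear points to collinear points is induced by a nonsingular linear map.*

**PROOF OF THEOREM 2.1:**

*Step 1: The form of m.* Take a generic pair and let $v=\theta'-\theta$. Integrating (2.1) against $P_{x^T\theta'}$ gives

$$u^T\Psi(x^T\theta+x^Tv,x,\theta)\ge0\quad\text{for all }x,\text{ strictly for some }x. \tag{2.2}$$

In particular $u\ne0$. Recall that $\Psi(x^T\theta,x,\theta)=0$. Divide (2.2) by $x^Tv$ and let x approach $H_v$ from each side. We obtain

$$u^Tm(x,\theta)=0\quad\text{for }x\in H_v. \tag{2.3}$$

So $m(\cdot,\theta)$ maps $H_v$ into a hyperplane. By rescaling v and taking limits of generic pairs, with u normalized to unit length, this holds for all $\theta\in\Theta$ and all v with $\bar v\ne0$.

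Together with regularity, this shows that p points of $\mathcal X$ are dependent if and only if their images are. Suppose that x lies in the span of independent points $x_1,\dots,x_k$. Complete these to a basis from $\mathcal X$. Cramer's rule then shows that m(x,θ) lies in the span of $m(x_1,\theta),\dots,m(x_k,\theta)$.

Hence $m(\cdot,\theta)$ induces a continuous injective map, on $\mathbb{RP}^{p-1}$ or on an affine chart of it, which preserves collinearity. It follows that

$$m(x,\theta)=w(x,\theta)M(\theta)x,\qquad w\ne0.$$

Fix a basis $x_1,\dots,x_p$ in $\mathcal X$ with mean $x_0$, and normalize by $w(x_0,\theta)=1$. If $m(x_0,\theta)=\sum d_j(\theta)m(x_j,\theta)$, then $M(\theta)x_j=p\,d_j(\theta)m(x_j,\theta)$. So M and w are continuous, and w > 0 because $\mathcal X$ is connected. Replacing ψ by $M^{-1}\psi$, we assume from now on that $m=wx$.

*Step 2: The separating vectors.* For a generic pair, (2.3) now gives $u=\alpha v$. We claim that α > 0. By (2.2) it suffices to prove that

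$$v^T\Psi(x^T\theta+x^Tv,x,\theta)\ge0\quad\text{for all }x. \tag{2.4}$$

Suppose first that y is binary, with mean g(β). Then (1.2) forces

$$\psi=\{y-g(x^T\theta)\}\,w(x,\theta)\,x/g'(x^T\theta),$$

and (2.4) holds because g is increasing.

Suppose next that $\Theta=\mathbb R^p$. For $0<\tau\le1$ put $f_\tau(x)=v^T\Psi(x^T\theta+\tau x^Tv,x,\theta)$. Each pair $(\theta,\theta+\tau v)$ is generic. By (2.2), $f_\tau$ is not identically zero and does not change sign. Thus the sets of τ for which $f_\tau$ is somewhere positive, and somewhere negative, are open and partition (0,1]. The first is nonempty, since $f_\tau(x)/\tau\to w(x,\theta)(x^Tv)^2$ as τ → 0. This proves (2.4).

Interchanging θ and θ′ shows in the same way that $u'=\alpha'v$ with α′ > 0.

*Step 3: ψ is parallel to x.* For binary y we have just seen this. If $\Theta=\mathbb R^p$, then (2.4) extends by continuity to all θ and v. Fix β, x and θ. The linear function $v\mapsto v^T\Psi(\beta,x,\theta)$ is nonnegative on the whole affine hyperplane $\{v:x^Tv=\beta-x^T\theta\}$. Therefore Ψ(β,x,θ) is parallel to x.

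Every component of ψ orthogonal to x thus has mean zero under all $P_\beta$, and it vanishes by completeness. We may write $\psi=r(y,x,\theta)x$ with r continuous.

*Step 4: Monotonicity.* With $\lambda(\theta,\theta')=\alpha'/\alpha$, inequality (2.1) reads

$$x^Tv\,\{r(y,x,\theta)-\lambda(\theta,\theta')\,r(y,x,\theta')\}\ge0. \tag{2.5}$$

By continuity the expression in braces vanishes on $H_v$. There $x^T\theta=x^T\theta'$, so the definition of m gives

$$\lambda(\theta,\theta')=w(x,\theta)/w(x,\theta')\quad\text{for every }x\in H_v. \tag{2.6}$$

By continuity, the ratio in (2.6) is constant on $H_v$ for every pair with $\bar\theta\ne\bar\theta'$. It defines a positive continuous λ on these pairs, and (2.5) remains true.

For three points with distinct $\bar\theta,\bar\theta',\bar\theta''$ we have

$$\lambda(\theta,\theta')\lambda(\theta',\theta'')=\lambda(\theta,\theta''). \tag{2.7}$$

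This is immediate from (2.6) if some $x\in\mathcal X$ is orthogonal to both $\theta'-\theta$ and $\theta''-\theta$. Because p ≥ 3, such triples are dense, and (2.7) follows in general.

Fix $\theta_0$ and set $k(\theta)=\lambda(\theta,\eta)\lambda(\eta,\theta_0)$, where $\bar\eta$ differs from $\bar\theta$ and $\bar\theta_0$. By (2.7) the choice of η is immaterial. So k is positive and continuous, and $\lambda(\theta,\theta')=k(\theta)/k(\theta')$.

Replace r by r/k. Then (2.5) holds with λ = 1, and by continuity it holds for all pairs. Thus $x^T\theta<x^T\theta'$ implies $r(y,x,\theta)\ge r(y,x,\theta')$. If $x^T\theta=x^T\theta'$, perturbing θ′ in the directions ±x gives equality. Hence r depends on θ only through $x^T\theta$, and it is nonincreasing. □

**REMARK:** The theorem fails for p = 2. Let $x=(1,z)^T$, let g(β) be the mean of y, and take

$$\psi=\{y-g(x^T\theta)\}(1,\tanh z)^T.$$

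This score is regular. Two roots θ and θ+v would give $\sum d_i=\sum d_i\tanh z_i=0$, where $d_i$ has the sign of $v_1+v_2z_i$. If $v_2=0$, the first sum is not zero. If $v_2\ne0$, then $\sum d_i\{\tanh z_i-\tanh(-v_1/v_2)\}\ne0$ in any sample of full rank. So ψ is single-rooted. It is not of the form (1.4), since tanh is not a ratio of affine functions.

## 3. A LOWER BOUND FOR LOGISTIC REGRESSION

From now on $y\in\{0,1\}$ has mean $g(\beta)=e^\beta/(1+e^\beta)$. For an index score we take M = I and put $R(x,\beta)=\max_y|r(y,x,\beta)|$. Condition (1.2) says that $r(0,x,\beta)=-e^\beta r(1,x,\beta)$. It follows that

$$W=E\big[R(x,x^T\theta)^2\,e^{-|x^T\theta|}\,xx^T\big]. \tag{3.1}$$

Suppose that the score is monotone. Then $r(1,x,\beta)\ge0$, since otherwise $r(0,x,\cdot)$ would increase to the right of β. So $R=r(1,x,\beta)$ for β ≤ 0 and $R=-r(0,x,\beta)$ for β ≥ 0. Consequently

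$$R(x,\beta)\le R(x,\beta')\quad\text{if }0\le\beta\le\beta'\ \text{ or }\ \beta'\le\beta\le0. \tag{3.2}$$

A point which gets much weight near the decision boundary of one parameter therefore keeps that weight when it is badly misclassified by another. This is the source of the bound.

**THEOREM 3.1:** *Let ψ be a monotone index score and F a design of full rank. Let $K\subset\Theta\setminus\{0\}$ be finite and nonempty, with K = −K. Put $\|x\|_K=\max_{\eta\in K}|x^T\eta|$. Then for some θ ∈ K,*

$$s(\psi,\theta)^2\ \ge\ \Big\{E\Big[e^{-|x^T\theta|}\,\frac{(x^T\theta)^2}{\|x\|_K^2}\Big]\Big\}^{-1},$$

*where 0/0 is read as 0.*

**PROOF:** We may assume that s is finite on K. Then $\sup_xR(x,x^T\theta)|x^T\theta|$ is positive and finite for each θ ∈ K. Choose θ ∈ K to maximize it, and call the maximum A.

If $x^T\theta\neq0$, there is an η ∈ K such that $x^T\eta$ has the sign of $x^T\theta$ and modulus $\|x\|_K$. By (3.2),

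$$R(x,x^T\theta)\le R(x,x^T\eta)\le A/\|x\|_K.$$

Taking v = θ in (1.3) and using (3.1), we find

$$A^2\le s^2\,\theta^TW\theta\le s^2A^2\,E\big[e^{-|x^T\theta|}(x^T\theta)^2/\|x\|_K^2\big].\qquad\square$$

We compare this with the score of KSC. With the centering constant of their Example 3.1, that score is

$$\psi_{cond}=\{y-g(\beta)\}\,\min\Big\{1,\ \frac{b}{g(|\beta|)\,(x^TB^{-1}x)^{1/2}}\Big\}\,x,\qquad\beta=x^T\theta. \tag{3.3}$$

Here B = B(θ) is a positive definite solution of

$$B=T(B),\qquad T(B)=E\Big[e^{-|\beta|}\min\Big\{g(|\beta|)^2,\ \frac{b^2}{x^TB^{-1}x}\Big\}\,xx^T\Big]. \tag{3.4}$$

Equation (3.4) says that W = B, and so it implies $s(\psi_{cond},\theta)\le b$. We need only a routine sufficient condition for its solvability.

**LEMMA 3.1:** *If $E|x|^2<\infty$ and $T(B_0)\ge B_0$ for some positive definite $B_0$, then (3.4) has a solution.*

**PROOF:** The map T is continuous, preserves the order of positive definite matrices, and is bounded by $E[xx^T]$. Its iterates from $B_0$ increase to a fixed point. □

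For a spherically symmetric design, with $x_1$ now denoting the first coordinate of x, define

$$\kappa(t)=E\,e^{-t|x_1|},\qquad\nu(t)=E\big[e^{-t|x_1|}\,x_1^2/|x|^2\big].$$

The quantity κ(t) measures the overlap of the two response groups when |θ| = t. It lies between the Bayes error rate and twice that rate.

**THEOREM 3.2:** *Let p ≥ 3 and $\mathcal X=\mathbb R^p\setminus\{0\}$. Let F be spherically symmetric with $E|x|^2<\infty$, and let Θ contain the sphere |θ| = t, where t > 0.*

*i) With the infimum taken over all regular single-rooted scores,*

$$\inf_\psi\ \sup_{|\theta|=t}s(\psi,\theta)^2=\frac1{\nu(t)}.$$

*The infimum over all monotone index scores is the same.*

*ii) Every score has $s^2\ge p/\kappa(t)$ on the sphere. If $b^2>p/\kappa(t)$, then (3.4) has a solution at every point of the sphere.*

Part i) is the main assertion. Part ii) is an elementary benchmark.

**PROOF:** i) By Theorem 2.1 it suffices to prove the lower bound for monotone index scores. Given ε > 0, take a finite symmetric subset K of the sphere such that $\|x\|_K\ge(1-\epsilon)t|x|$ for all x. Theorem 3.1 gives $\sup s^2\ge(1-\epsilon)^2/\nu(t)$.

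For the upper bound take 0 < ε < 1/2 and

$$r(y,x,\beta)=(1-\epsilon e^{-|\beta|})\,\frac{y-g(\beta)}{g(|\beta|)\,|x|}.$$

Then $|x|\,r(1,x,\beta)$ equals $1-\epsilon e^\beta$ for β ≤ 0 and $e^{-\beta}-\epsilon e^{-2\beta}$ for β ≥ 0. Also $r(0,x,\beta)=-r(1,x,-\beta)$. So r is strictly decreasing, and the score is single-rooted. It is regular because m is a positive multiple of x. Moreover

$$|\psi|\le1,\qquad W\ge(1-\epsilon)^2E\big[e^{-|x^T\theta|}xx^T/|x|^2\big].$$

The last expectation has eigenvalue ν along θ and eigenvalue $(\kappa-\nu)/(p-1)$ on $\theta^\perp$. Given |x|, the factor $e^{-t|x_1|}$ decreases in $|x_1|$, while $x_1^2/|x|^2$ increases and has mean 1/p. Hence $\nu\le\kappa/p$, and ν is the smallest eigenvalue. Thus $s^2\le(1-\epsilon)^{-2}/\nu$. Let ε → 0.

ii) Any score can be written as $\{y-g(\beta)\}a(x,\theta)$. Since $g(1-g)=e^{-|\beta|}g(|\beta|)^2$,

$$p=E[\psi^TW^{-1}\psi]=E\big[e^{-|\beta|}g(|\beta|)^2\,a^TW^{-1}a\big]\le s^2\kappa.$$

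For existence we use the shape matrix of Tyler (1987). Let S have eigenvalue γ along θ and eigenvalue 1 on $\theta^\perp$. The matrix

$$S^{-1/2}\,E\big[e^{-|\beta|}xx^T/(x^TS^{-1}x)\big]\,S^{-1/2}$$

has trace κ and is scalar on $\theta^\perp$. Its eigenvalue along θ is

$$E\big[e^{-t|x_1|}x_1^2/\{x_1^2+\gamma(|x|^2-x_1^2)\}\big],$$

which falls continuously from κ to 0 as γ runs over (0,∞). Choose γ to make it κ/p. Then $T(\epsilon S)/\epsilon\to(b^2\kappa/p)S$ as ε → 0, and Lemma 3.1 applies to $B_0=\epsilon S$ for small ε. □

**REMARKS:**

i) Suppose that there is an intercept and that the other p−1 covariates are spherical, with no mass at zero. For parameters with zero intercept and slope of length t, the lower bound in i) holds with the same proof. The function ν is then computed from those p−1 covariates.

ii) The supremum over θ is essential. Freezing B at $B(\theta_0)$ in (3.3) gives a monotone score with sensitivity at most b at the single point $\theta_0$.

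iii) Under the assumptions of Theorem 3.2, a nonconvex loss escapes the bound. The iteration in Lemma 3.1 respects rotations, so on the sphere $x^TB(\theta)^{-1}x$ is a function of |x| and $x^T\theta$. There (3.3) has the form $w(x,\beta)\{y-g(\beta)\}x$ with w > 0. This is minus the gradient of $\int_0^\beta w(x,a)\{g(a)-y\}\,da$. The next section shows that other designs allow no such escape.

## 4. LOSS FUNCTIONS WHICH NEED NOT BE CONVEX

Let ρ(y,x,θ) be differentiable in θ, with a gradient continuous in (x,θ). Call ρ *conditionally Fisher consistent* if, for all x and θ, the function $\eta\mapsto E_\theta[\rho(y,x,\eta)\mid x]$ attains its minimum over Θ at η = θ. Its score is $-\nabla_\theta\rho$. We assume nothing else about how ρ depends on θ, or on F. The following lemma adapts the argument of Savage (1971).

**LEMMA 4.1:** *In logistic regression, the score of a conditionally Fisher consistent loss is an index score.*

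**PROOF:** Fix x, write $\rho_y(\theta)=\rho(y,x,\theta)$, and put

$$H(\theta)=g(x^T\theta)\rho_1(\theta)+\{1-g(x^T\theta)\}\rho_0(\theta).$$

This is the minimal expected loss under $P_{x^T\theta}$. So H, and hence ∇H, depends on θ only through $x^T\theta$. Stationarity at the minimum gives

$$\nabla H=g'(x^T\theta)(\rho_1-\rho_0)\,x.$$

Thus $\rho_1-\rho_0$ depends only on $x^T\theta$, and therefore so do $\rho_0$ and $\rho_1$. □

**THEOREM 4.1:** *Consider logistic regression with p ≥ 3, with or without an intercept, and let 0 < δ ≤ 1/10. There are a compactly supported design F and a compact set K of parameters with the following properties.*

*i) For every $b^2\ge6p$ and every θ ∈ K, equation (3.4) has a solution. Hence $s(\psi_{cond},\theta)\le b$ on K.*

*ii) Every index score on an open set Θ ⊃ K has, for some θ ∈ K,*

$$s(\psi,\theta)^2\ \ge\ \frac{p}{46\,\delta}.$$

*In particular, this holds for every conditionally Fisher consistent loss and for every regular single-rooted score.*

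The design has three thin clusters at the corners of a triangle, each pointing at the next. A decision boundary that runs along one cluster cuts a small piece out of the next, and the points of that piece have very high leverage. As the boundary turns, the piece sweeps through the whole cluster. To have small sensitivity, an index score would have to give each cluster much less weight than the preceding one, which is impossible around a cycle.

**PROOF:** We place the design on the hyperplane $\sum_kx_k=1$, where subscripts denote coordinates. A linear change of coordinates carries this hyperplane to $\{1\}\times\mathbb R^{p-1}$, so both choices of $\mathcal X$ are covered.

Let ξ be uniform on [−1,1], and let ζ be an independent fair sign. The cluster $C_1$ carries the law of

$$x=(1-\delta\xi-\delta^2\zeta,\ \ \delta\xi,\ \ \delta^2\zeta,\ \ 0,\dots,0)^T.$$

With c = 1/20 put

$$\theta_1(\tau)=c\,(0,\ -\tau/\delta,\ \ 1/\delta^2,\ \ 0,\dots,0)^T,\qquad|\tau|\le2.$$

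Obtain $C_2,\theta_2(\tau)$ and then $C_3,\theta_3(\tau)$ by the cyclic permutation $e_1\to e_2\to e_3\to e_1$ of the unit vectors. Let F give mass 1/p to each cluster and to each of $e_4,\dots,e_p$. Let K consist of all the $\theta_j(\tau)$.

At $\theta=\theta_1(\tau)$ the linear predictor β behaves as follows.

* On $C_1$, $\beta=c(\zeta-\tau\xi)$, so $|\beta|\le3c$.
* On $C_2$, $\beta=(c/\delta)(\xi-\tau x_2)$, where $x_2=1-\delta\xi-\delta^2\zeta\ge0.89$. Thus $\partial\beta/\partial\xi\ge0.8c/\delta$.
* On $C_3$, $\beta=c(x_3/\delta^2-\tau\delta\zeta)\ge c/\delta$.
* At $e_4,\dots,e_p$, β = 0.

In particular,

$$E[e^{-|\beta|}\mid C_2]\le1.25\,\delta/c=25\delta,\qquad E[e^{-|\beta|}\mid C_3]\le\delta/c=20\delta. \tag{4.1}$$

i) By symmetry we may take $\theta=\theta_1(\tau)$. Put

$$B_0=E\big[g(\beta)\{1-g(\beta)\}\,xx^T\,1\{x\notin C_2\cup C_3\}\big].$$

On $C_1$ the first three coordinates of x are an invertible linear image of $(1,\xi,\zeta)$. The latter vector has second moment matrix diag(1, 1/3, 1). So $B_0$ is positive definite, and on $C_1$

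$$g(|\beta|)^2\,x^TB_0^{-1}x\le\frac{g(3c)^2\,p\,(1+3\xi^2+\zeta^2)}{g(3c)\{1-g(3c)\}}\le5p\,e^{3c}<6p.$$

At $e_4,\dots,e_p$ the left side equals p. Hence the minimum in $T(B_0)$ is attained by its first entry at every design point outside $C_2\cup C_3$. This gives $T(B_0)\ge B_0$, and Lemma 3.1 applies.

ii) Put

$$A_j=\max\{R(x,x^T\theta_j(\tau)):x\in C_j,\ |\tau|\le2\}.$$

The inequalities $A_1>A_2>A_3>A_1$ cannot all hold. After a cyclic relabeling we may assume that $A_1\le A_2$. Write $A_2=R(x^*,\beta^*)$ with $x^*\in C_2$ and $|\beta^*|\le3c$, and let $\xi^*$ be the value of ξ at $x^*$. Set

$$\tau=(\xi^*-\delta\beta^*/c)/x_2^*.$$

Then $|\tau|\le1.3/0.89<2$, and $\theta=\theta_1(\tau)$ satisfies $x^{*T}\theta=\beta^*$.

We may assume that s(ψ,θ) is finite. Then $S=\sup_xR(x,x^T\theta)|x_2|$ is positive and finite. Evaluation at $x^*$ gives $S\ge0.89A_2\ge0.89A_1$. Now $|x_2|\le\delta$ on $C_1$, and $x_2=0$ at $e_4,\dots,e_p$. By (3.1) and (4.1),

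$$p\,W_{22}\le A_1^2\delta^2+45\,\delta S^2\le(1.27\delta^2+45\delta)S^2\le46\,\delta S^2.$$

Taking $v=e_2$ in (1.3) gives $s^2\ge S^2/W_{22}\ge p/(46\delta)$. The last assertion follows from Lemma 4.1 and Theorem 2.1. □

## 5. EXAMPLES

**Example 5.1: Normal Covariates.** Let x be standard normal in $\mathbb R^p$, with p ≥ 4. Substitute $a=tx_1$ in the integrals for κ and ν, and use $E[1/\chi^2_{p-1}]=1/(p-3)$. Dominated convergence gives, as t → ∞,

$$\kappa(t)\sim\frac{2}{(2\pi)^{1/2}\,t},\qquad\nu(t)\sim\frac{4}{(2\pi)^{1/2}(p-3)\,t^3}.$$

In terms of the overlap κ, the infimal squared sensitivity is therefore

$$\frac p\kappa\quad\text{for }\psi_{cond},\qquad\qquad\frac{p-3}{\pi\kappa^3}\{1+o(1)\}\quad\text{for regular single-rooted scores}.$$

Uniqueness is thus most expensive near indeterminacy, the situation emphasized in the data analyses of KSC.

The difference is already visible for moderate t. As p → ∞ with t fixed,

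$$p\,\nu(t)\to E[x_1^2e^{-t|x_1|}]=(1+t^2)\kappa(t)-t(2/\pi)^{1/2},$$

where $\kappa(t)=2e^{t^2/2}P(x_1>t)$. Table 1 lists the resulting values. The Huber-type fits of KSC use $bp^{-1/2}$ between 2.75 and 3.7. At t = 3 and large p, all these values are available to $\psi_{cond}$, and none is available to a regular single-rooted score.

**Example 5.2: A Sample with $3^p$ Solutions.** In practice θ and B are found together, with F in (3.4) replaced by the empirical design. Let $5p<b^2<20p$, which includes the values just quoted. For each $k\le p$ take two observations at $e_k$, with one success, and eight observations at $\delta e_k$, with six successes. We show that for small δ the joint equations have at least $3^p$ solutions.

For diagonal B the equations split into p copies of the case p = 1, with $b^2/p$ in place of $b^2$. So it is enough to find three solutions when p = 1 and $5<b^2<20$. For $0\le\theta\le\delta^{-1}\log3$ the equations are

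$$1=\tfrac15e^{-\theta}\min\{g(\theta)^2/B,\ b^2\}+\tfrac45e^{-\delta\theta}\min\{\delta^2g(\delta\theta)^2/B,\ b^2\}, \tag{5.1}$$

$$0=\tfrac15\{\tfrac12-g(\theta)\}\min\{1,\ bB^{1/2}/g(\theta)\}+\tfrac45\{\tfrac34-g(\delta\theta)\}\min\{\delta,\ bB^{1/2}/g(\delta\theta)\}. \tag{5.2}$$

For small B the right side of (5.1) is constant and at least $4b^2/15>1$. It then decreases strictly to zero. So (5.1) has a unique solution B(θ), which is continuous in θ. Let U(θ) be the right side of (5.2) at B = B(θ). We evaluate its sign at four points.

1. Clearly U(0) > 0.
2. Fix $\theta_*>0$ with $b^2e^{-\theta_*}>5$. By (5.1), $g(\theta_*)^2/B<b^2$. Hence $U(\theta_*)\le\frac15\{\frac12-g(\theta_*)\}+\delta$, which is negative for small δ.
3. At $\theta=\delta^{-1/2}$, equation (5.1) gives $B/\delta^2\to1/5$ as δ → 0. Hence $U/\delta\to\frac15-b/(10\sqrt5)>0$.
4. At $\theta=\delta^{-1}\log3$ the second term of U vanishes, so U < 0.

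For small δ, the function U therefore has at least three zeros.

## 6. CONCLUSIONS

With three or more parameters and unrestricted covariates, a regular conditionally unbiased equation that never has two roots is a convex minimization in disguise. In logistic regression this has a price in sensitivity, which is known exactly for spherical designs and is unbounded over general designs. The unbounded price is also paid by every differentiable, conditionally Fisher consistent loss with continuous gradient. The matrix B(θ) of KSC is thus more than a standardizing device. For some designs, the sensitivity can be kept small only if the weight of an observation depends on θ through more than its own linear predictor.

The results concern a single score, which may be tailored to F but is fixed before the responses are seen. They do not restrict procedures that first compute a pilot estimate, freeze B there, and then solve a convex problem. They give a reason for using such procedures. Theorem 2.1 does not say that samples with two roots are likely under the model. We have not obtained sensitivity bounds for responses that are not binary.

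## REFERENCES

Bianco, A.M. and Yohai, V.J. (1996). Robust estimation in the logistic regression model. In *Robust Statistics, Data Analysis, and Computer Intensive Methods*, ed. H. Rieder, 17-34. Springer, New York.

Cantoni, E. and Ronchetti, E. (2001). Robust inference for generalized linear models. *Journal of the American Statistical Association* 96, 1022-1030.

Carroll, R.J. and Pederson, S. (1993). On robustness in the logistic regression model. *Journal of the Royal Statistical Society B* 55, 693-706.

Croux, C. and Haesbroeck, G. (2003). Implementing the Bianco and Yohai estimator for logistic regression. *Computational Statistics and Data Analysis* 44, 273-295.

Dimitriadis, T., Fissler, T. and Ziegel, J. (2020). The efficiency gap. arXiv:2010.14146.

Dimitriadis, T., Fissler, T. and Ziegel, J. (2022). Characterizing M-estimators. arXiv:2208.08108.

Feng, O.Y., Kao, Y.-C., Xu, M. and Samworth, R.J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

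Ghosh, A. and Basu, A. (2016). Robust estimation in generalized linear models: the density power divergence approach. *TEST* 25, 269-290.

Krasker, W.S. and Welsch, R.E. (1982). Efficient bounded-influence regression estimation. *Journal of the American Statistical Association* 77, 595-604.

Künsch, H.R., Stefanski, L.A. and Carroll, R.J. (1989). Conditionally unbiased bounded-influence estimation in general regression models, with applications to generalized linear models. *Journal of the American Statistical Association* 84, 460-466.

Long, P.M. and Servedio, R.A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 287-304.

Savage, L.J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783-801.

Seymour, P.D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Advances in Mathematics* 52, 213-240.

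Shiffman, B. (1995). Synthetic projective geometry and Poincaré's theorem on automorphisms of the ball. *L'Enseignement Mathématique* 41, 201-215.

Small, C.G., Wang, J. and Yang, Z. (2000). Eliminating multiple root problems in estimation. *Statistical Science* 15, 313-341.

Tyler, D.E. (1987). A distribution-free M-estimator of multivariate scatter. *Annals of Statistics* 15, 234-251.

**Table 1**

Infimum of $p^{-1/2}\sup_{|\theta|=t}s(\psi,\theta)$ in logistic regression with standard normal covariates, in the limit p → ∞.

| t | 1 | 2 | 3 | 5 |
|---|---|---|---|---|
| $\psi_{cond}$ | 1.38 | 1.72 | 2.03 | 2.55 |
| Regular single-rooted scores | 2.01 | 3.42 | 5.23 | 9.81 |
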